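# UNIQUENESS OF $\ell_1$-SPARSE NON-NEGATIVE MATRIX FACTORIZATION FOR ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse non-negative matrix factorization is commonly computed by minimizing a reconstruction error plus the 1-norm of the coefficients, over mixing matrices with unit columns. We show that this determines the factors for almost every data matrix. No model for the data is assumed, and the number of components may exceed the dimension. More precisely, outside a closed set of measure zero, two local minimizers of equal cost have the same components, apart from degenerate ones whose mixing vectors lie in a finite set depending only on the dimension. This exception can occur, but not if the mixing matrix has independent columns or is unconstrained in sign. In contrast, prescribing the sparseness instead of penalizing it leaves a continuum of solutions on an open set of data.

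## 1. INTRODUCTION

Non-negative matrix factorization (NMF) approximates a data matrix $X$ by a product $WH$ of non-negative matrices. The factors are meant to be interpreted, but in general they are not unique, and sparsity is the usual remedy. Hoyer proposed two ways of imposing it: a penalty on the 1-norm of $H$ [9], adapted from sparse coding [12], and a prescribed ratio of 1- and 2-norms [10]. For the second, Theis, Stadlthanner and Tanaka [14] proved uniqueness for two non-degenerate sources and in some other restricted cases. They expected all further indeterminacies to have measure zero, and they left the general and the overcomplete case open.

Later uniqueness results concern factors of a special kind. These must be separable [2], sufficiently scattered [4, 7] or rigid [11], or the data must come from a sparse random model [8, 16]. Less is known for arbitrary data. If $W$ is fixed and in general position, the optimal $H$ is unique [15]. The optimal *product* is also unique for almost all $X$, and for tensors of order at least three this can be carried over to the factors [13]. That step uses the uniqueness of tensor decompositions, which fails for matrices. General theorems on generic minimizers [6] do not apply either, because they perturb all unknowns, whereas $X$ interacts only with $WH$.

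In this paper we show that the expectation of [14] holds for the penalty, up to one explicit kind of degeneracy, theorem 3.5. The result covers all dimensions, all numbers of components, all penalty weights and the usual loss functions. It applies to local as well as global minimizers. It implies that almost every product of positive matrices has exactly one sparsest exact factorization, corollary 3.6. Theorems 3.7 and 3.8 treat signed coefficients and unequal weights. In section 4 we show that the degeneracy does occur, and that the expectation, read as a statement about the data, fails for prescribed sparseness.

The proof attaches a linear space to each minimizer and shows that minimizers of equal cost share it, theorem 2.7. This resembles the sharing of stresses in Connelly's work on generic rigidity [1]. The components correspond to indecomposable summands of this space, and we match them by the classical Krull–Schmidt argument. The last step uses an optimality condition that forbids nested supports. Conditions of this kind were derived by Dorrell [3].

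## 2. SPARSE APPROXIMATION

Given an $m\times T$ matrix $X$ and $\lambda>0$, we look for an $m\times n$ matrix $W$ with columns $w_i$ and an $n\times T$ matrix $H$ with rows $h_i^\top$ that minimize the cost

$$F_X(W,H):=\sum_{s,t} d\big(X_{st},(WH)_{st}\big)+\lambda\sum_i\|h_i\|_1\qquad\text{subject to }\|w_i\|_2=1. \tag{1}$$

We call $w_i$ an *atom* and $w_ih_i^\top$ a *component*. Since $\|h_i\|_1=\|w_ih_i^\top\|_F\cdot\|h_i\|_1/\|h_i\|_2$, the penalty adds up the norm ratios of [10, 14], weighted by the sizes of the components. We consider three models:

- **(N)** $W\ge0$ and $H\ge 0$, which is sparse NMF as in [9].
- **(S)** $H\geq0$ only, the semi-non-negative model used to describe sparse autoencoders [3].
- **(F)** Both factors are free in sign, which is classical sparse coding.

The loss $d$ is a $C^2$ function on $J\times J$, where $J=\mathbb R$ or $J=(0,\infty)$, and the entries of $X$ and $WH$ are required to lie in $J$. We assume that $\partial_x\partial_y d$ vanishes nowhere. We also assume that $d$ is *definable* in the real field with exponentiation, which is an o-minimal structure [17]. Least squares $d=\frac12(x-y)^2$ and the Kullback–Leibler and Itakura–Saito divergences are examples, and for them global minimizers exist by compactness. For least squares, 'definable' may be read as 'semialgebraic'.

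We write $\delta_t$ for a coordinate vector, $1_C$ for the indicator vector of a set and $\circ$ for the entrywise product.

**Definition 2.1.** *A pair $(W,H)$ is* reduced *if all $h_i\ne0$ and the atoms are distinct (in model (F), distinct up to sign). Two reduced pairs are* equivalent *if they have the same set of components.*

Deleting zero components and merging equal atoms turns a local minimizer into a reduced local minimizer with at most $n$ components. For deletion this is clear. If $w_1=w_2$, local minimality prevents $h_{1t}$ and $h_{2t}$ from having opposite signs, so $h_1=\theta\circ(h_1+h_2)$ with $\theta\in[0,1]^T$. Every perturbation of the merged component can be split in these proportions without changing its cost.

### 2.1 Optimality conditions

Let all $h_i\neq0$. Put $B_i:=\operatorname{supp}h_i$ and $\varepsilon_{it}:=\operatorname{sign}h_{it}$, and call $i$ *active* at $t$ if $t\in B_i$. Let $A_i:=\operatorname{supp}w_i$ in model (N) and $A_i:=\{1,\dots,m\}$ otherwise. Let $P_i$ be the coordinate projection onto $\mathbb R^{A_i}$. The sets $A_i$ and the signs $\varepsilon_{it}$ form the *pattern* of $(W,H)$.

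The pairs with a given pattern form a manifold on which $F_X$ is $C^2$. We call $(W,H)$ *critical* if it is a critical point on this manifold. Every local minimizer is critical. Define the *residual* $E$, with columns $e_t$, by

$$E_{st}:=-\partial_yd\big(X_{st},(WH)_{st}\big).$$

For least squares, $E=X-WH$. A pair is critical if and only if for all $i$

$$\langle w_i,e_t\rangle=\lambda\varepsilon_{it}\qquad(t\in B_i), \tag{2}$$

$$P_iEh_i=\lambda\|h_i\|_1\,w_i. \tag{3}$$

The scalar factor in (3) is forced by (2).

For $C\subset B_i$ let $U_i(C):=\operatorname{span}\{P_ie_t\mid t\in C\}$. If $w_i\in U_i(C)$, then $w_i$ is the solution of least norm in $\mathbb R^{A_i}$ of the equations (2) with $t\in C$. By (3) this applies to $C=B_i$. Hence *the pattern and the residual of a critical pair determine $W$.*

**Definition 2.2.** *For a critical pair let*

$$K_i:=\{k\in\mathbb R^T\mid \operatorname{supp}k\subset B_i,\ P_iEk\in\mathbb Rw_i\},\qquad \mathcal N:=\Big\{\sum_iw_ik_i^\top\ \Big|\ k_i\in K_i\Big\}.$$

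*We call $(i,t)$* aligned *if $\delta_t\in K_i$, that is, if $t\in B_i$ and $P_ie_t=\lambda\varepsilon_{it}w_i$. We put $L_t:=\operatorname{span}\{w_i\mid (i,t)\text{ is aligned}\}$.*

Given (2), equation (3) just says that $h_i\in K_i$. Local minimality gives two further properties.

**Lemma 2.3.** *At a local minimizer, let $\sum_ia_iw_i=0$, where the sum runs over the indices active at $t$. Then $a_i=0$ unless $(i,t)$ is aligned.*

*Proof.* By (2) we have $\sum_i a_i\lambda\varepsilon_{it}=0$. So for small $\tau$, replacing each $h_i$ by $h_i+\tau a_i\delta_t$ preserves the pattern, the product and the cost. A point close to a local minimizer and of the same cost is again a local minimizer. The residual has not changed, so (3) gives $h_i+\tau a_i\delta_t\in K_i$. Hence $a_i\delta_t\in K_i$. □

**Lemma 2.4.** *At a local minimizer of model (N) or (S), let $w$ be a unit vector, non-negative in model (N), such that $\langle w,e_t\rangle=\lambda$ for all $t\in B_i$. Then $w=w_i$.*

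*Proof.* For $s\notin A_i$, turning $w_i$ towards $\delta_s$ cannot decrease the cost to first order, so $(Eh_i)_s\le0$. With (3) we get

$$\lambda\|h_i\|_1=\langle w,Eh_i\rangle\le\lambda\|h_i\|_1\langle w,w_i\rangle .$$

As both vectors have norm one, they coincide. □

### 2.2 The exception set

We use the $C^1$ cell decomposition theorem [5, chapter 7]. It states that Euclidean space has a finite cylindrical partition into connected $C^1$ cells such that a given definable set is a union of cells.

**Lemma 2.5.** *Let $S\subset\mathbb R^p\times\mathbb R^q$ be definable. Then the following holds for all $x$ outside a closed null set in $\mathbb R^p$.*

*(i) Every point $(x,z)\in S$ lies on the graph of a $C^1$ map, defined near $x$, whose graph is contained in $S$.*

*(ii) If all fibres of $S$ are finite, then above a neighbourhood of $x$ the set $S$ is a disjoint union of finitely many such graphs.*

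*Proof.* Take a cell decomposition adapted to $S$, and discard the non-open cells of the induced partition of $\mathbb R^p$. Their union is closed and null.

A cell above an open cell is built one coordinate at a time. The new coordinate either equals a $C^1$ function of the previous ones or ranges between two such functions $f<g$, which may be infinite. In the second case we follow the fixed convex combination of $f$ and $g$ that passes through the given point. If one bound is infinite we keep a fixed distance from the other, and if both are infinite we keep the coordinate constant. This proves *(i)*. For finite fibres the second case cannot occur, which gives *(ii)*. □

The *type* of a critical pair consists of its pattern and the list of all $(i,C)$ with $w_i\in U_i(C)$. There are finitely many types with at most $n$ components. For each type, the triples $(X,W,H)$ with $(W,H)$ critical and of that type form a definable set.

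Let $\Gamma$ be the set of all $(X,F_X(W,H))$ obtained from these triples. It is definable and has finite fibres. Indeed, for fixed $X$ and fixed pattern the critical pairs form finitely many connected $C^1$ cells, and $F_X$ has derivative zero along each of them.

**Definition 2.6.** *The* exception set *$\mathscr X$ is the union of the null sets given by lemma 2.5 for $\Gamma$ and for the sets of triples of each type.*

The name follows [14]. The set $\mathscr X$ is closed and has measure zero, so data with a probability density avoid it almost surely. For $X\notin\mathscr X$, every critical pair extends to a $C^1$ family of critical pairs of the same type, parametrized by a neighbourhood of $X$. We call such a family a *continuation*.

### 2.3 Uniqueness

Primes will mark the objects that belong to a second pair $(W',H')$.

**Theorem 2.7** (Uniqueness of the approximation)**.** *Let $X\notin\mathscr X$, and let $(W,H)$ and $(W',H')$ be critical pairs of equal cost with at most $n$ components. Then $WH=W'H'$, $E=E'$ and $\mathcal N=\mathcal N'$.*

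*Proof.* Choose a ball around $X$ that avoids $\mathscr X$ and above which $\Gamma$ consists of finitely many disjoint $C^1$ graphs. Let $v$ be the function whose graph passes through the common cost.

Let $\tilde X$ lie in the ball, and let $(\tilde W,\tilde H)$ be critical for $\tilde X$ with cost $v(\tilde X)$. The cost of its continuation is continuous, so it equals $v$ near $\tilde X$. We differentiate this identity. By criticality the variation of the factors contributes nothing, so

$$\frac{\partial v}{\partial X_{st}}(\tilde X)=\partial_xd\big(\tilde X_{st},(\tilde W\tilde H)_{st}\big). \tag{4}$$

Since $\partial_xd$ is strictly monotone in its second argument, all such pairs have the same product, and hence the same residual. Taking $\tilde X=X$ proves the first two claims.

Now let $k_i\in K_i$, and let $H_\tau$ have the rows $(h_i+\tau k_i)^\top$. By the implicit function theorem there is a continuous path $X_\tau$ with $X_0=X$ along which the residual of $(W,H_\tau)$ stays equal to $E$. For least squares it is $X_\tau=WH_\tau+E$. For small $\tau$ the pair $(W,H_\tau)$ satisfies (2) and (3), so it is critical for $X_\tau$.

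Let $(W'_\tau,H'_\tau)$ be the continuation of $(W',H')$, evaluated at $X_\tau$. By continuity both pairs have cost $v(X_\tau)$. So they have the same product and the same residual $E$. Pattern and residual determine the atoms, hence $W'_\tau=W'$. By (3), row $j$ of $H'_\tau$ then lies in $K'_j$. Therefore

$$\tau\sum_iw_ik_i^\top=W'(H'_\tau-H')\in\mathcal N'. \tag{5}$$

This shows $\mathcal N\subset\mathcal N'$, and equality follows by symmetry. □

The space $\mathcal N$ has a geometric meaning: it is the normal space to the set of residuals. Along a continuation, a dot will denote the derivative at $X$ in a direction $\xi\in\mathbb R^{m\times T}$.

**Lemma 2.8.** *Along any continuation, $\mathcal N=\{Z\mid\langle Z,\dot E\rangle=0\text{ for all }\xi\}$.*

*Proof.* The vector $\dot w_i$ lies in $\mathbb R^{A_i}$ and is orthogonal to $w_i$. Differentiating (2) gives

$$\langle w_i,\dot e_t\rangle=-\langle\dot w_i,e_t\rangle\qquad(t\in B_i). \tag{6}$$

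So $\langle w_ik^\top,\dot E\rangle=-\langle\dot w_i,P_iEk\rangle=0$ for $k\in K_i$. Thus $\mathcal N$ is contained in the space on the right. That space has the same dimension as the kernel of $\xi\mapsto\dot E$, so it suffices to embed this kernel into $\mathcal N$.

Let $\dot E=0$. By (6), $\dot w_i$ is orthogonal to $U_i(B_i)$. Differentiating (3) gives

$$P_iE\dot h_i\in\lambda\|h_i\|_1\dot w_i+\mathbb Rw_i.$$

Taking the scalar product with $\dot w_i$ shows $\dot w_i=0$, and then $\dot h_i\in K_i$. So the product $Y:=WH$ satisfies $\dot Y\in\mathcal N$. If moreover $\dot Y=0$, then $0=\dot E_{st}=-\partial_x\partial_yd\cdot\xi_{st}$, so $\xi=0$. Hence $\xi\mapsto\dot Y$ is the required embedding. □

## 3. MATRIX FACTORIZATION

We now recover the individual components. Throughout this section $X\notin\mathscr X$, and *minimizer* means a reduced local minimizer with at most $n$ components.

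### 3.1 Indecomposability

The first lemma says that any set of residuals that spans an atom also spans all other residuals at which this atom is active.

**Lemma 3.1.** *At a minimizer, let $C\subset B_i$ and $w_i\in U_i(C)$. Then $U_i(C)=U_i(B_i)$.*

*Proof.* After shrinking $C$ we may assume that the vectors $P_ie_u$, $u\in C$, are linearly independent. Along a continuation they stay independent near $X$, and $w_i$ stays in their span. Being the solution of least norm of the corresponding equations (2), $w_i$ is then a smooth function of the columns $e_u$, $u\in C$.

Let $t\in B_i\setminus C$. We have to show $P_ie_t\in U_i(C)$, and we may assume that $(i,t)$ is not aligned. By the above there is a matrix $Z$, vanishing outside the columns in $C$, with $\langle\dot w_i,e_t\rangle=\langle Z,\dot E\rangle$ for all $\xi$. By (6) and lemma 2.8,

$$Z+w_i\delta_t^\top=\sum_lw_lk_l^\top\qquad\text{with }k_l\in K_l.$$

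Apply lemma 2.3 to the columns $u\in B_i\setminus C$ of this equation. It gives $k_{it}=1$, and for $u\neq t$ it gives $k_{iu}=0$ unless $(i,u)$ is aligned. Aligned columns contribute only multiples of $w_i$ to $P_iEk_i$. So $P_iEk_i\in\mathbb Rw_i$ implies $P_ie_t\in U_i(C)+\mathbb Rw_i=U_i(C)$. □

**Lemma 3.2.** *At a minimizer, each index $i$ satisfies one of the following.*

*(i) All pairs $(i,t)$ with $t\in B_i$ are aligned.*

*(ii) No pair $(i,t)$ is aligned, and every $g\in\mathbb R^T$ with $g\circ K_i\subset K_i$ is constant on $B_i$.*

*Proof.* Suppose that $1_C\circ K_i\subset K_i$ for some $C$ with $\varnothing\ne C\subsetneq B_i$. We show that *(i)* holds.

We have $1_C\circ h_i\in K_i$, so $P_iE(1_C\circ h_i)=\lambda\|1_C\circ h_i\|_1w_i$ by (2). Hence $w_i\in U_i(C)$. For $t\in B_i\setminus C$, lemma 3.1 provides a vector $k$ supported in $C$ with $P_iE(\delta_t-k)=0$. Then $\delta_t-k\in K_i$. Multiplying by $1_C$ gives $k\in K_i$, so $\delta_t\in K_i$. The same argument applies to $B_i\setminus C$ in place of $C$, and *(i)* follows.

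Now assume that *(i)* fails, so that no such $C$ exists. An aligned pair $(i,t)$ would give $C=\{t\}$. If $g$ preserves $K_i$ and is not constant on $B_i$, any of its level sets in $B_i$ would serve as $C$, because on $B_i$ its indicator is a polynomial in $g$. So *(ii)* holds. □

We call a component *aligned* in case *(i)* and *regular* in case *(ii)*. By lemma 2.3, the regular atoms active at $t$ are linearly independent modulo $L_t$.

### 3.2 Indeterminacies

Besides the order of the components there is one further indeterminacy. As in [14] it comes from a matrix with parallel columns, which here is a block of the residual.

**Definition 3.3.** *In model (N) or (S), a component is* degenerate *if $|A_i|\ge2$, $|B_i|\ge2$ and $P_ie_t=\lambda w_i$ for all $t\in B_i$.*

This can be checked on a computed solution. It is also very restrictive:

**Lemma 3.4.** *Let component $i$ of a minimizer be degenerate. Then:*

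*(i) $\mathbb R^{A_i}\subset L_t$ for all $t\in B_i$.*

*(ii) The model is (N), and the columns of $W$ are linearly dependent.*

*(iii) The squared entries of $w_i$ are rational, and $w_i$ lies in a finite set $Q_m$ that depends only on $m$.*

*Proof.* *(i)* Let $z\in\mathbb R^{A_i}$ and $t\in B_i$. For $u\in B_i\setminus\{t\}$, the identity $P_ie_t=P_ie_u$ persists along a continuation, because the type records which pairs are aligned. By lemma 2.8,

$$z(\delta_t-\delta_u)^\top=\sum_lw_lk_l^\top\qquad\text{with }k_l\in K_l. \tag{7}$$

In particular $z$ is a combination of the atoms active at $t$.

Suppose that $z\notin L_t$. Then its unique expansion modulo $L_t$ has a non-zero coefficient at some regular atom $w_l$ active at $t$. Since $w_l\neq w_i$, lemma 2.4 allows us to choose $u\in B_i\setminus B_l$. In (7) we then have $k_{lt}\ne0$ and $k_{lu}=0$, and all other entries of $k_l$ vanish by lemma 2.3. So $\delta_t\in K_l$, which contradicts regularity.

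*(ii)* In model (S) we have $L_t\subset\mathbb Re_t$, which is incompatible with *(i)*. Now let the columns of $W$ be independent, and take $z\in\mathbb R^{A_i}\setminus\mathbb Rw_i$. Its unique expansion in the atoms involves some $w_l\ne w_i$. By *(i)*, $l$ is active at every $t\in B_i$. This contradicts lemma 2.4.

*(iii)* Fix $t\in B_i$ and $s\in A_i$. The atoms spanning $L_t$ are $w_l=1_{A_l}\circ e_t/\lambda$, and $e_t$ is positive on their supports. By *(i)*, $\delta_s$ is therefore a linear combination $\sum_l\gamma_l1_{A_l}$. The $\gamma_l$ can be chosen rational and depending only on $s$ and the sets $A_l$. Taking the scalar product with $e_t\circ e_t/\lambda^2$ gives $(w_i)_s^2=\sum_l\gamma_l$. The claim follows because $\{1,\dots,m\}$ has only finitely many families of subsets. □

### 3.3 Uniqueness

**Theorem 3.5** (Uniqueness of sparse NMF)**.** *Let $X\notin\mathscr X$, and let $(W,H)$ and $(W',H')$ be minimizers of equal cost in model (N) or (S). Then they have the same non-degenerate components. They are equivalent if*

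*(i) the model is (S),*

*(ii) the columns of $W$ are linearly independent, or*

*(iii) more generally, $(W,H)$ has no degenerate component, for instance because no atom lies in $Q_m$.*

*Proof.* By theorem 2.7 the two pairs share the product $Y$, the residual $E$ and the space $\mathcal N$. As the residual is shared, lemma 2.4 may be applied to an atom of one pair and a support of the other.

*Step 1: the spaces $L_t$ agree.* We claim that

$$L_t=\{z\mid z\delta_t^\top\in\mathcal N\}.$$

The inclusion '$\subset$' holds by definition. Conversely, let $z\delta_t^\top=\sum_iw_ik_i^\top$ with $k_i\in K_i$. For regular $i$, lemma 2.3 shows that $k_i$ vanishes outside $t$. As $\delta_t\notin K_i$, we get $k_i=0$, so $z\in L_t$. This proves the claim, and hence $L_t=L'_t$.

The $t$-th columns of the matrices in $\mathcal N$ form a space $V_t$. Since $h_i\in K_i$, it is the span of the atoms active at $t$, and the same holds for the second pair. So the regular atoms active at $t$ give two bases of $V_t/L_t$, one for each pair. Write the changes of basis as

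$$w_i\equiv\sum_jb_{ji}(t)\,w'_j,\qquad w'_j\equiv\sum_ia_{ij}(t)\,w_i\pmod{L_t}.$$

Put $a_{ij}(t)=b_{ji}(t)=0$ for $t\notin B_i\cap B'_j$. This defines vectors $a_{ij},b_{ji}\in\mathbb R^T$ for all regular $i$ and $j$.

*Step 2: regular components.* Let $i$ be regular and $k\in K_i$. Because $\mathcal N=\mathcal N'$, we can write $w_ik^\top=\sum_jw'_jk_j'^\top$ with $k'_j\in K'_j$. Reading column $t$ modulo $L_t$ gives $k'_j=b_{ji}\circ k$ for every regular $j$. Together with the symmetric statement, this shows

$$b_{ji}\circ K_i\subset K'_j,\qquad a_{ij}\circ K'_j\subset K_i.$$

So $g_j:=a_{ij}\circ b_{ji}$ preserves $K_i$, and by lemma 3.2 it is constant on $B_i$. The changes of basis are mutually inverse, so $\sum_jg_j=1$ on $B_i$. Hence some $g_j$ vanishes nowhere on $B_i$, which implies $B_i\subset B'_j$. Lemma 2.4 now gives $w'_j=w_i$.

By symmetry $B'_j\subset B_l$ for some $l$ with $w_l=w'_j$, and $l=i$ because the pair is reduced. So both pairs have the same regular atoms with the same sets $B_i$. Their coefficients at $t$ are the coordinates of $Y\delta_t$ in $V_t/L_t$, so these agree too.

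*Step 3: aligned components that are not degenerate.* First let $A_i=\{s\}$ and $t\in B_i$. Any aligned atom $w$ of either pair that is active at $t$ and has $w_s\neq0$ satisfies $w_s=E_{st}/\lambda=(w_i)_s=\pm1$, so it equals $w_i$. The second pair has such an atom $w'_j$, because $w_i\in L_t=L'_t$. Thus $B_i\subset B'_j$, and equality holds by symmetry. Subtracting the regular components from $Y$ and comparing the entries $(s,t)$ gives $h_i=h'_j$.

Finally let $B_i=\{t\}$ and $|A_i|\ge2$. By lemma 2.4, every atom of either pair that is active at $t$ equals $w_i$. Since $Y\delta_t=h_{it}w_i\ne0$, exactly one index $j$ of the second pair is active at $t$, and $h'_{jt}=h_{it}$. This component is aligned. It is not degenerate, by lemma 3.4 *(i)* and $L'_t=\mathbb Rw_i$. So $B'_j=\{t\}$ and $h'_j=h_i$.

By symmetry the first claim is proved. In case *(iii)* the degenerate components of the second pair must sum to zero. They can occur only in model (N), where they are non-negative, so there are none. By lemma 3.4 *(ii)*, cases *(i)* and *(ii)* are contained in *(iii)*. □

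In model (S) there are thus only finitely many inequivalent minimizers, no two of them have the same cost, and the global minimizer is unique. In model (N) the same is true up to degenerate components. In particular, two runs of an algorithm that stop at local minima of the same cost have found the same non-degenerate parts.

The theorem also covers the limit of perfect factorization studied in [14]. Call a non-negative factorization $Y=WH$ with $n$ components *sparsest* if it minimizes $\sum_i\|w_i\|_2\|h_i\|_1$. If $Y$ has such a factorization at all, the minimum $\Omega(Y)$ is attained, as we may normalize the atoms.

**Corollary 3.6** (Exact factorization)**.** *Let $n\le\min(m,T)$. For almost all pairs of positive matrices $W_0\in\mathbb R^{m\times n}$ and $H_0\in\mathbb R^{n\times T}$, the sparsest factorization of $W_0H_0$ is unique up to permutation and scaling.*

*Proof.* The pairs for which this fails form a semialgebraic set. If it is not null, it contains a neighbourhood of a pair of rank $n$, with product $Y_0$. Multiplication maps this neighbourhood onto a neighbourhood of $Y_0$ among the matrices of rank at most $n$. So every such matrix near $Y_0$ has rank $n$ and has two inequivalent sparsest factorizations.

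Consider model (N) with least squares. Every global minimizer satisfies

$$\|X-WH\|_F^2\le\|X-Y_0\|_F^2+2\lambda\Omega(Y_0).$$

Fix a small $\lambda$, and then choose $X\notin\mathscr X$ close to $Y_0$. Then $WH$ is close to $Y_0$. Its two sparsest factorizations, after normalization, are global minimizers of (1) with independent atoms. This contradicts theorem 3.5 *(ii)*. □

### 3.4 Signed coefficients and unequal weights

Lemma 2.4 has no counterpart that would serve in model (F), because two atoms may be active on the same samples with different signs. We can do without it in two cases. The second allows overcomplete $W$.

**Theorem 3.7** (Uniqueness of sparse coding)**.** *Let $X\notin\mathscr X$, and let $(W,H)$ be a minimizer in model (F). Assume that either*

*(i) the columns of $W$ are linearly independent, or*

*(ii) for each $i$, the residuals $e_t$ with $t\in B_i$ span $\mathbb R^m$.*

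*Then every minimizer $(W',H')$ of the same cost is equivalent to $(W,H)$.*

*Proof.* Again $WH=W'H'$, $E=E'$ and $\mathcal N=\mathcal N'$.

*(i)* Write $w'_jh_j'^\top=\sum_iw_ik_i^\top$ with $k_i\in K_i$. By independence every $k_i$ is a multiple of $h'_j$, so $h'_j\in K_i$ for some $i$. By (3) this gives $w'_j=\pm w_i$. Independence and $WH=W'H'$ now determine the coefficients.

*(ii)* At most one atom of $W$ is parallel to a given $e_t$. So by lemma 2.3 the atoms active at any one $t$ are independent.

Fix $j$ and $t\in B'_j$. Choose $C$ with $t\in C\subset B'_j$ such that the $e_u$, $u\in C$, form a basis of $U'_j(B'_j)$. Let $k$ be supported in $C$ with $Ek=w'_j$. Then $k\in K'_j$, so $w'_jk^\top=\sum_iw_ik_i^\top$ with $k_i\in K_i$. By independence each $k_i$ is supported in $C$.

If $k_i\ne0$, then $Ek_i$ is a non-zero multiple of $w_i$. Lemma 3.1 gives $U_i(\operatorname{supp}k_i)=\mathbb R^m$, so $\operatorname{supp}k_i=C$. Hence all atoms with $k_i\neq0$ are active at $t$, and so they are independent. As in *(i)*, $w'_j$ equals one of them up to sign.

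Thus every atom of the second pair active at $t$ is, up to sign, an atom of the first pair active at $t$. Comparing the $t$-th columns of $WH=W'H'$ finishes the proof. □

All exceptions disappear if the weights of the components are perturbed, however slightly.

**Theorem 3.8** (Unequal weights)**.** *Replace the penalty in (1) by $\sum_i\lambda_i\|h_i\|_1$ with $\lambda_i>0$. In each of the three models and for almost all $(X,\lambda_1,\dots,\lambda_n)$, two local minimizers of equal cost satisfy $w_ih_i^\top=w'_ih_i'^\top$ for all $i$.*

*Proof.* We delete zero components but keep the labels of the others, and we use $(X,\lambda_1,\dots,\lambda_n)$ as the parameter in section 2.2. Equations (2) and (3), lemma 2.3 and theorem 2.7 hold with $\lambda_i$ in place of $\lambda$, with the same proofs. Besides (4) we now have $\partial v/\partial\lambda_i=\|h_i\|_1$. So the cost also determines each $\|h_i\|_1$, and both pairs use the same labels.

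Fix a label $i$ in use, and derive (5) with $k_i=h_i$ and all other $k_l=0$. The row norms of $H_\tau$ and $H'_\tau$ agree, so we obtain

$$w_ih_i^\top=\sum_jw'_jk_j'^\top,\qquad k'_j\in K'_j,\qquad \sum_t\varepsilon'_{jt}k'_{jt}=\begin{cases}\|h_i\|_1&j=i,\\0&j\ne i.\end{cases}$$

In models (N) and (S), summing the columns gives $w_i=w'_i$. In model (F) we have $Ek'_j=\lambda_j\big(\sum_t\varepsilon'_{jt}k'_{jt}\big)w'_j$, so multiplying by $E^\top$ from the right gives $w_iw_i^\top=w'_iw_i'^\top$. We may therefore assume $W=W'$.

On the segment from $H$ to $H'$ the product is constant, and the penalty is convex with equal values at the ends. So interior points close to $H$ are local minimizers, and their supports contain those of $H$ and $H'$.

If $H\ne H'$, lemma 2.3 applied at such a point yields a linear relation among aligned atoms $w_l=\pm1_{A_l}\circ e_t/\lambda_l$. Then the corresponding vectors $1_{A_l}$ are dependent too. In model (N) this follows on dividing by the entries of $e_t$, and in the other models these vectors all coincide. So $\sum_l\gamma_l1_{A_l}=0$ with rational $\gamma_l$, not all zero. Taking the scalar product with $e_t\circ e_t$ gives $\sum_l\gamma_l\lambda_l^2=0$. Only a null set of weights satisfies a relation of this form. □

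## 4. COUNTEREXAMPLES

We first show that degenerate components cannot be removed from theorem 3.5 by enlarging the null set.

**Example 4.1.** Take model (N) with least squares, $\lambda=1$, $m=T=5$ and $n=10$. For each pair $a<b$ let $w_{ab}:=(\delta_a+\delta_b)/\sqrt2$, and let $h_{ab}$ be the indicator of the three remaining indices. Let $E$ have the entries $-2$ on the diagonal and $1/\sqrt2$ elsewhere, and put $X_0:=WH+E$. Equations (2) and (3) hold, and every component is degenerate.

For $X$ near $X_0$, keep $W$ and the off-diagonal entries of $E$, and set $E_{tt}:=X_{tt}$. The six atoms active at $t$ span the four-dimensional space $\delta_t^\perp$. So the equation $WH=X-E$ has a ten-dimensional family of solutions $H$ near the original one and with its pattern. By (2) they all have the penalty $\langle E,WH\rangle$, and hence the same cost.

Each of them is a local minimizer. Indeed, for nearby $(\hat W,\hat H)$, convexity of the loss gives

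$$F_X(\hat W,\hat H)-F_X(W,H)\ge\sum_{a<b}\big(\|\hat h_{ab}\|_1-\langle\hat w_{ab},E\hat h_{ab}\rangle\big).$$

The entries of $E\hat h_{ab}$ outside $\{a,b\}$ are close to $\sqrt2-2<0$, and the other two are at most $\|\hat h_{ab}\|_1/\sqrt2$. So every term is non-negative.

We now turn to the model of [10, 14]. It minimizes $\|X-WH\|_F$ over non-negative factors whose columns $w_i$ have a prescribed sparseness $\sigma_W$ and whose rows $h_i^\top$ have a prescribed sparseness $\sigma_H$. Here

$$\sigma(z):=\frac{\sqrt p-\|z\|_1/\|z\|_2}{\sqrt p-1}\qquad(z\in\mathbb R^p\setminus\{0\}).$$

**Proposition 4.2** (Prescribed sparseness)**.** *Let $4\le n\le\min(m,T)$ and $\sigma_W,\sigma_H\in(0,1)$. For almost every pair $(W,H)$ of positive matrices with these sparseness values, the following holds. For all $X$ in a neighbourhood of $WH$ in $\mathbb R^{m\times T}$, the model has an $n(n-3)$-dimensional family of inequivalent global minimizers.*

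*Proof.* The positive unit vectors of sparseness $\sigma_W$ form a non-empty open part of a sphere of dimension $m-2$, and this part spans $\mathbb R^m$. The same holds for the rows of $H$. So almost every pair has rank $n$. For $i\ne l$ put

$$p_{il}:=1-\cos\angle(w_i,w_l),\qquad q_{il}:=1-\cos\angle(h_i,h_l),\qquad r_{il}:=q_{il}/p_{il}.$$

The equation $r_{12}r_{34}=r_{13}r_{24}$ has the form $p_{13}=c\,p_{12}$, where $c$ does not depend on $w_1$. This is an affine equation for $w_1/\|w_1\|_2$, and it fails at $w_1=w_2$. So almost every pair satisfies

$$r_{12}r_{34}\ne r_{13}r_{24}. \tag{8}$$

Let $\rho(z):=\log(\|z\|_1/\|z\|_2)$, and let $\Phi(W,H)\in\mathbb R^{2n}$ list the values $\rho(w_i)$ and $\rho(h_i)$. We claim that $G\mapsto\Phi(WG,G^{-1}H)$ is a submersion at $G=I$.

The matrix $G=I+\tau\delta_l\delta_i^\top$ replaces $w_i$ by $w_i+\tau w_l$ and $h_l$ by $h_l-\tau h_i$. Since the sparseness values within each factor are equal, the derivatives of $\rho(w_i)$ and $\rho(h_l)$ are

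$$p_{il}\,\frac{\|w_l\|_2}{\|w_i\|_2}\qquad\text{and}\qquad-q_{il}\,\frac{\|h_i\|_2}{\|h_l\|_2}.$$

Suppose that $\sum_i\|w_i\|_2\|h_i\|_2\big(\alpha_i\,d\rho(w_i)+\beta_i\,d\rho(h_i)\big)$ vanishes in all these directions. Then $\alpha_i=r_{il}\beta_l$ for all $i\ne l$. If one of the $\alpha_i,\beta_l$ is zero, then all of them are. Otherwise

$$r_{12}r_{43}=\frac{\alpha_1\alpha_4}{\beta_2\beta_3}=r_{13}r_{42},$$

contrary to (8). This proves the claim.

For $X$ near $WH$, the best approximation of rank at most $n$ has the form $W_1H_1$ with $(W_1,H_1)$ near $(W,H)$. By the implicit function theorem, the matrices $G$ near $I$ with $\Phi(W_1G,G^{-1}H_1)=\Phi(W,H)$ form a non-empty manifold of dimension $n^2-2n$. Each of them gives positive factors with the prescribed sparseness and the least possible error. Rescaling accounts for $n$ of these dimensions. □

## 5. CONCLUSION

For almost all data, the 1-norm penalty determines every component of a non-negative factorization, except for degenerate components whose atoms come from a fixed finite list. With a mixing matrix free in sign, or with generic unequal weights, there is no exception. Prescribing the sparseness does not have this effect: for $n\ge4$, a typical positive product has a continuum of factorizations of its own sparseness.

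These results concern the uniqueness of optimal solutions. They do not say that a solution agrees with factors that may have generated the data, nor that it can be found efficiently. Two questions remain open. We do not know whether theorem 3.7 holds without its two alternative assumptions. We also do not know whether a global minimizer for generic non-negative data can be degenerate, since example 4.1 concerns local minimizers and data with a negative diagonal.
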